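# The most informative private release of a large contingency table

Claude

*Autonomous unpublished manuscript*

**Abstract**

A privacy-protected contingency table is published once and then used for analyses that the curator cannot foresee. We measure its loss of information by its Le Cam distance from the confidential table, which is the largest increase in risk over all decision problems with loss in $[0,1]$. For tables with many cells, we find the exact limit of the smallest distance attained by any private release. The result holds under every fixed $f$-differential privacy criterion, and under Gaussian differential privacy in the high-privacy regime. The limit is attained by choosing a noise distribution at random and adding independent noise from it to each cell. Under pure differential privacy, the geometric mechanism is optimal at every privacy level. In the high-privacy regime, the Gaussian mechanism has limiting distance $2\Phi(c)-1$ for an explicit index $c$, and it is optimal if and only if this distance does not exceed a critical value of about $0.349$. Beyond that value, it is better to withhold the table at random and otherwise add non-Gaussian noise.

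**KEYWORDS** contingency table, differential privacy, Gaussian mechanism, Le Cam distance, synthetic data

## 1 | INTRODUCTION

A statistical agency that publishes a contingency table rarely knows how it will be used. One reader tests independence, another fits a log-linear model and a third ranks the cells. Under differential privacy (DP; Dwork et al., 2006), they all work from the same randomly perturbed counts. The agency therefore needs to know which perturbation harms its users least, and how large that harm is.

Jung and Kwak (2024) studied tables perturbed by normal noise with variance proportional to the sample size $n$, so that the privacy parameter is of order $n^{-1/2}$. They derived the null distributions of three tests in this high-privacy regime and argued that it balances privacy against accuracy. They also asked about inference from perturbed tables whose total is kept at $n$. Their results do not say whether another mechanism with the same guarantee would retain more information.

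In this paper, we answer that question for large tables, for all mechanisms and all analyses at once. If the expected counts are at least $\lambda_1,\ldots,\lambda_d$ and the Gaussian privacy level is $\mu$, the answer depends only on

$$c=\frac1{\mu^2}\Big(\frac12\sum_{i=1}^d\lambda_i^{-2}\Big)^{1/2}.$$

For a given table, the scaling of Jung and Kwak is the one that keeps $c$ constant. We show that the Gaussian mechanism is asymptotically the best possible release exactly when $c\le c_*\approx0.452$. This follows from a general theorem that reduces the search over all mechanisms to a problem about two cells. The optimal releases can be taken to be nonnegative integer tables with total $n$.

For a single count, the geometric mechanism is simultaneously optimal for a broad class of users (Ghosh et al., 2009). No such mechanism exists for histograms (Brenner & Nissim, 2014), and minimizing the harm to the worst-affected user is a natural substitute. Earlier optimality results for Gaussian noise concern the size of the error, among additive mechanisms (Dong et al., 2021; Wei et al., 2026) or unbiased ones (Nikolov & Tang, 2023). Kim et al. (2023) compare particular mechanisms for tables. Our criterion is closer to those used for synthetic data. Awan and Cai (2020) study the joint law of synthetic samples in fixed parametric models. Cheu and Nayak (2024) and Zare Moayedi et al. (2026) bound the number of records needed to generate a private sample that is close to a real one in total variation. To our knowledge, neither the smallest distance nor a release attaining it has been determined for tables.

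Section 1.1 gives the background. Section 2 states the results, Section 3 evaluates them numerically and Section 4 discusses their scope. All proofs are in Appendix A.

### 1.1 | DP and related notions

Let $\mathcal T_n$ be the set of nonnegative integer $d$-vectors with total $n$. Two tables are neighbours if they differ by $\mathbf e_i-\mathbf e_j$, that is, by the replacement of one record. A *release* $\mathcal M$ is a Markov kernel from $\mathcal T_n$ to an arbitrary space. A mechanism acting on individual records reduces to this form by permuting the records at random.

The trade-off function $T(P,Q)(\alpha)$ is the smallest type II error of a level-$\alpha$ test of $P$ against $Q$. It is convex and continuous. For a trade-off function $f$, write $P\approx_fQ$ if both $T(P,Q)\ge f$ and $T(Q,P)\ge f$. A release is $f$-DP if $\mathcal M(\mathbf x)\approx_f\mathcal M(\mathbf x')$ for all neighbours (Dong et al., 2022). Pure $\epsilon$-DP and approximate DP are special cases. So is $\mu$-Gaussian DP ($\mu$-GDP), for which $f=G_\mu:=T(N(0,1),N(\mu,1))$.

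We use four standard facts.

- **(P1)** The relation $\approx_f$ is preserved by applying a common kernel and by mixing over a common distribution.
- **(P2)** Under $\mu$-GDP, the outputs for tables $l$ steps apart satisfy $\approx_{G_{l\mu}}$ (Dong et al., 2022).
- **(P3)** The relation $\approx_f$ is preserved by weak limits on a metric space, since it suffices to check continuous tests.
- **(P4)** If $T(P',Q')\ge T(P,Q)$, then one kernel maps $P$ to $P'$ and $Q$ to $Q'$ (Blackwell, 1953). In particular, $P\approx_{G_t}Q$ implies $\chi^2(Q\|P)\le e^{t^2}-1$.

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density. The total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and we apply it to random variables through their laws.

## 2 | OPTIMAL PRIVATE RELEASES OF CONTINGENCY TABLES

The confidential table is multinomial, $\mathbf x\sim M_d(n,\mathbf p)$, with multiway tables treated as vectors. The unknown $\mathbf p$ ranges over the set $\mathcal P$ of probability vectors with $p_i\ge b_i>0$ for all $i$. Put $\lambda_i=nb_i$. Both $d$ and the $b_i$ may depend on $n$.

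The Le Cam distance of a release from the confidential table is

$$\delta(\mathcal M)=\inf_K\sup_{\mathbf p\in\mathcal P}\mathrm{TV}\big(K\mathcal M(\mathbf x),\mathbf x\big),$$

where $K$ ranges over kernels with values in $\mathcal T_n$. By the randomization criterion (Le Cam, 1964), it is the smallest number with the following property. For every decision problem with loss in $[0,1]$ and every procedure based on $\mathbf x$, some procedure based on $\mathcal M(\mathbf x)$ has risk at most $\delta(\mathcal M)$ larger at every $\mathbf p$. Let $\delta_n^*$ be the infimum of $\delta(\mathcal M)$ over all private releases.

We consider two regimes.

- **Fixed privacy.** Releases are $f$-DP for a fixed $f$. Put $h_n=1$ and $\Gamma=\mathbb Z$.
- **High privacy.** Releases are $\mu_n$-GDP with $\mu_n\to0$. Put $h_n=\mu_n$ and $\Gamma=\mathbb R$.

In both, we assume that

$$\limsup_n\sum_ib_i<1,\qquad h_n^2\min_i\lambda_i\to\infty,\qquad c_n:=\frac1{h_n^2}\Big(\frac12\sum_i\lambda_i^{-2}\Big)^{1/2}\to c\in(0,\infty).\tag{1}$$

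The first condition leaves room for $\mathbf p$ to vary. The second says that noise of order $1/h_n$ is negligible in any one cell. The third says that its cumulative effect is not, and together they force $d\to\infty$.

### 2.1 | The smallest attainable distance

A *noise scheme* is a random element $\pi$ that is either a distribution on $\Gamma$ with mean zero and finite variance $v(\pi)$, or a symbol $\perp$. The symbol stands for withholding the table, and we set $v(\perp)=\infty$.

Given $\pi\ne\perp$, let $V_1,V_2$ be independent draws from $\pi$. Let $Q_t$ be the law of $(\pi,V_1+t,V_2-t)$, with this triple read as $\perp$ when $\pi=\perp$. The scheme is *private* if

$$Q_0\approx_fQ_1\ \text{ (fixed privacy)},\qquad Q_0\approx_{G_t}Q_t\text{ for all }t>0\ \text{ (high privacy)}.$$

Define

$$D_c(\pi)=\sup_{t\in\mathbb R}\big\{\Phi(t)-\mathrm E\,\Phi(t-c\,v(\pi))\big\},\qquad D^*(c)=\inf_{\pi\text{ private}}D_c(\pi).$$

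If $v(\pi)$ equals a constant $v$, then $D_c(\pi)=2\Phi(cv/2)-1$.

A scheme with integer values gives a release in three steps.

1. Draw the noise distribution. If it is $\perp$, publish a fixed table.
2. Otherwise, add independent noise from that distribution to every cell.
3. Restore the total $n$ by adding or removing one unit at a time in cells chosen uniformly at random. If a negative count results, publish the fixed table.

Real-valued noise is first divided by $h_n$ and rounded at random without bias.

> **Theorem 1.** In either regime, under (1), $\delta_n^*\to D^*(c)$. Moreover, there are private releases $\mathcal M_n$ of the above three-step form with $\sup_{\mathbf p\in\mathcal P}\mathrm{TV}(\mathcal M_n(\mathbf x),\mathbf x)\to D^*(c)$.

The lower bound covers biased, correlated and data-dependent mechanisms. Its proof shows that a weighted empirical distribution of the cell errors of any private release converges, along subsequences, to a private noise scheme.

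The second statement bears on inference from tables with total $n$. Any classical test may be applied unchanged to $\mathcal M_n(\mathbf x)$. Its rejection probability then changes by at most $D^*(c)+o(1)$, uniformly over tests and over $\mathcal P$, and no private table has a smaller guarantee.

### 2.2 | Optimality of the geometric mechanism

The geometric mechanism adds independent noise with probabilities proportional to $e^{-\epsilon|k|/2}$, $k\in\mathbb Z$.

> **Theorem 2.** Under $\epsilon$-DP with any fixed $\epsilon>0$, and under (1),
> $$\delta_n^*\to2\Phi\Big(\frac{c}{4\sinh^2(\epsilon/4)}\Big)-1.$$
> The geometric mechanism attains this limit.

Thus, although no mechanism is best for every user of a histogram, the geometric mechanism asymptotically minimizes the largest loss suffered by any user. It does so without knowledge of the $b_i$.

### 2.3 | A phase transition for the Gaussian mechanism

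Let $c_*\approx0.452$ be the unique positive solution of $\Phi(-c)=2c\,\varphi(c)$. Then $2\Phi(c_*)-1\approx0.349$.

> **Theorem 3.** In the high-privacy regime, under (1), the following hold.
>
> (i) The perturbed table $\mathbf u=\mathbf x+\mathbf z$, with $\mathbf z\sim N_d(\mathbf 0,2\mu_n^{-2}\mathbf I_d)$, has Le Cam distance tending to $2\Phi(c)-1$.
>
> (ii) If $c\le c_*$, then $D^*(c)=2\Phi(c)-1$. If $c>c_*$, then $D^*(c)<2\Phi(c)-1$.
>
> (iii) As $c\to\infty$, $-\log\{1-D^*(c)\}\asymp c^{2/3}$.

The transition occurs because GDP bounds the precision $1/v(\pi)$ only on average. A curator who withholds the table with a small probability $\xi$ can reduce the noise variance by almost the fraction $\xi$ on the remaining occasions, provided the noise is reshaped. This exchange pays exactly when $c>c_*$. For large $c$ the difference is one of order, since the exponent in (iii) would be $c^2$ for the Gaussian mechanism.

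> **Corollary 1.** In the high-privacy regime, assume only the first two conditions in (1). Then $\delta_n^*\to0$ if and only if $c_n\to0$, and $\delta_n^*\to1$ if and only if $c_n\to\infty$.

When all $b_i$ are of order $1/d$, the noise is negligible in each cell once $n\mu_n^2\gg d$. Privacy is free for all analyses only when $n\mu_n^2\gg d^{3/2}$. Between these two scales, every private release has distance tending to one.

## 3 | NUMERICAL ILLUSTRATION

For equal bounds $\lambda_i=\lambda$, the index is $c=\sqrt{d/2}/(\mu^2\lambda)$. Table 1 gives the $\lambda$ at which the optimal limiting distance takes a given value. We use $\mu^2=0.02$ and include $d=48$, as in the survey example of Jung and Kwak (2024). The entries evaluate the limit formula and are not simulation results.

**TABLE 1** Expected count per cell needed for a given distance.

| Distance | $c$ | $d=48$ | $d=1000$ |
|---|---|---|---|
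| 0.01 | 0.0125 | 19,500 | 89,200 |
| 0.05 | 0.0627 | 3,900 | 17,800 |
| 0.10 | 0.1257 | 1,950 | 8,900 |
| 0.349 | 0.452 | 540 | 2,470 |

A distance of $0.05$ with 48 cells thus calls for about 190,000 records. At the same privacy level, Jung and Kwak found about 5000 records enough for their independence test on those data. Protecting every analysis is much more demanding than protecting one.

## 4 | DISCUSSION

We have determined the limiting distance between a large table and its best private release. The results justify the geometric mechanism under pure DP. They also justify the Gaussian mechanism in the high-privacy regime whenever its distance is at most $0.349$, which covers the range in which a release could reasonably stand in for the data.

The results are asymptotic in the number of cells, and they exclude cells whose sampling variance is comparable to the noise variance. For $c>c_*$, and for general fixed $f$, the limit is characterized by a variational problem that we have not solved in closed form. Sparse tables and tables with publicly known margins remain open.

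## APPENDIX A: PROOFS AND TECHNICAL DETAILS

Write $h=h_n$, $\lambda_{\min}=\min_i\lambda_i$ and

$$\kappa=c_nh^2=\Big(\frac12\sum_i\lambda_i^{-2}\Big)^{1/2},\qquad w_i=\frac{\lambda_i^{-2}}{2\kappa^2}.$$

The weights $w_i$ sum to one. By (1) and the Cauchy–Schwarz inequality,

$$\max_iw_i\to0,\qquad\kappa w_i\lambda_i=(w_i/2)^{1/2},\qquad\sum_i\lambda_i^{-1}\le\kappa\sqrt{2d}.\tag{A1}$$

The Hellinger distance is given by $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It satisfies $\mathrm{TV}\le H$, and $H^2$ is subadditive over products. The letter $C$ denotes constants that may change from line to line.

### A.0.1 | Two lemmas on integer noise

The first lemma removes heavy tails at no cost. Its recursion is that of canonical noise distributions (Awan & Vadhan, 2023; Awan & Ramasethu, 2024), used here without symmetry and with a prescribed mean.

> **Lemma 1.** Let $V$ be integer valued with mean zero and variance $s^2$. There is an integer-valued $\tilde V$ with mean zero and variance at most $s^2$ such that $T(\tilde V,\tilde V-1)\ge T(V,V-1)$ and $\mathrm Ee^{|\tilde V|/\sigma}\le2$. Here $\sigma=C(1+s)$, with $C$ universal.

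*Proof.* Let $F$ be the distribution function of $V$, and put $\psi=1-T(V,V-1)$. Then $\psi$ is concave, continuous and nondecreasing, with $\psi(u)>u$ on $(0,1)$. Lower-tail tests give

$$F(k+1)\le\psi(F(k)).\tag{A2}$$

If $\psi\equiv1$, take $\tilde V=0$. Otherwise, let $\psi^-(y)=\min\{u:\psi(u)\ge y\}$. Starting from $\tilde F(0)=u\in(0,1)$, define $\tilde F(k+1)=\psi(\tilde F(k))$ for $k\ge0$ and $\tilde F(k-1)=\psi^-(\tilde F(k))$ for $k\le0$.

By concavity, $\tilde F$ tends to $0$ and $1$ geometrically, locally uniformly in $u$. It is therefore a distribution function whose mean is continuous in $u$. If $\psi(u)<1$, replacing $u$ by $\psi(u)$ lowers the mean by one. Some $u$ thus gives an integer mean, and a translation gives mean zero. Let $\tilde V$ have this law.

The equality $\tilde F(k+1)=\psi(\tilde F(k))$ holds whenever $\tilde F(k)>0$. By (A2), $F(k)<\tilde F(k)$ therefore implies $F(j)\le\tilde F(j)$ for all $j\ge k$. The two distribution functions cross at most once and have equal means, so $\tilde V$ is smaller in the convex order (Karlin & Novikoff, 1963). This gives the variance bound.

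The points $(\tilde F(k),\tilde F(k+1))$ lie in order on the graph of $\psi$, completed by a vertical segment at $0$. The slopes of successive chords are the likelihood ratios $P(\tilde V=k+1)/P(\tilde V=k)$, which are consequently nonincreasing. Hence lower-tail tests are most powerful, and $1-T(\tilde V,\tilde V-1)$ is a polygon inscribed in the graph of $\psi$. This gives the trade-off bound.

Finally, the law of $\tilde V$ is log-concave, and so are its distribution and survival functions. With $r=\lceil2s\rceil+1$, Chebyshev's inequality gives $\tilde F(-r)\le1/4$ and $\tilde F(r)\ge3/4$. Each further $2r$ steps therefore divides either tail by at least $3$. □

> **Lemma 2.** Let $P$ be the Poisson law with mean $\lambda$, and put $\zeta(y)=(y-\lambda)/\sqrt\lambda$. Let $Q$ be the convolution of $P$ with the law of an integer-valued $z$ such that $\mathrm Ee^{|z|/\sigma}\le2$, where $\sigma\ge1$. If $\eta=\sigma^2/\lambda$ is sufficiently small, then:
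>
> (i) if $\mathrm Ez=0$, then $H(Q,(1+g)P)\le C\eta^{5/4}$, where $g=(\zeta^2-1)\mathrm Ez^2/(2\lambda)$;
>
> (ii) in general, $H(Q,P)\le C\{|\mathrm Ez|/\sqrt\lambda+\mathrm Ez^2/\lambda+\eta^{5/4}\}$.

*Proof.* Put $R=\eta^{-1/48}$, and note that $1/\lambda\le\eta$. For $|\zeta(y)|\le R$ and $|z|\le\sigma R^3$,

$$\log\frac{P(y-z)}{P(y)}=z\log\frac y\lambda-\frac{z(z-1)}{2y}+O\Big(\frac{|z|^3}{\lambda^2}\Big)=z\ell-\frac{z^2}{2\lambda}+O(\eta^{3/2}R^9),$$

where $\ell=\log(y/\lambda)+1/(2\lambda)=\zeta/\sqrt\lambda+O(R^2/\lambda)$. Exponentiating gives

$$\frac{P(y-z)}{P(y)}=1+z\ell+\frac{z^2}{2\lambda}(\zeta^2-1)+O(\eta^{3/2}R^{12}).$$

The event $|z|>\sigma R^3$ has probability at most $2e^{-R^3}$, while $\max_kP(k)/P(y)\le Ce^{R^2}$ by Stirling's formula. Averaging over $z$ therefore yields

$$\frac{Q(y)}{P(y)}=1+\ell\,\mathrm Ez+g(y)+O(\eta^{5/4}),\qquad|\zeta(y)|\le R.$$

The measure $(1+g)P$ is a probability law with $1+g\ge1-\eta$. The laws $P$, $Q$ and $(1+g)P$ all give the set $|\zeta|>R$ mass smaller than any power of $\eta$. Both claims follow, using $|\ell|\le C(1+|\zeta|)/\sqrt\lambda$ for (ii). □

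### A.0.2 | Proof of Theorem 1: upper bound

Fix a private scheme $\pi$. We construct three-step releases with $\limsup_n\sup_{\mathbf p}\mathrm{TV}(\mathcal M_n(\mathbf x),\mathbf x)\le D_c(\pi)$. A diagonal argument then gives $D^*(c)$.

*Step 1: the noise.* In the high-privacy regime, first replace $V\sim\pi$ by $\lfloor V/h+U\rfloor$, with $U$ uniform on $(0,1)$. This variable has mean zero and variance at most $v(\pi)/h^2+1/4$, and the rounding commutes with integer shifts. In both regimes, apply Lemma 1. Given $\pi$, let $z_1,\ldots,z_d$ be independent draws from the resulting law, whose variance we call $s_n^2$.

By (P1) and (P4), applied to each of the two coordinates, the laws of $(\pi,z_1,z_2)$ and $(\pi,z_1+1,z_2-1)$ satisfy the required privacy relation. Neighbours differ in only two cells, so $\mathbf x+\mathbf z$ is private. Restoring the total is post-processing. For each fixed $\pi\ne\perp$,

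$$\limsup_n\kappa s_n^2\le c\,v(\pi),\qquad\sigma=O(1/h),\qquad\sum_i(\sigma^2/\lambda_i)^{5/2}\to0.\tag{A3}$$

Below we allow negative counts and the output $\perp$. Mapping these to a fixed table cannot increase the distance from $\mathbf x$. Let $\mathbf z^0$ be the noise after the total has been restored. It sums to zero and is independent of $\mathbf x$.

*Step 2: reduction to a Poisson table.* Let $\Lambda=\sum_i\lambda_i$. Let $\mathbf x^0$ have independent Poisson entries with means $(1-\Lambda^{-1/3})\lambda_i$, and let $N_0$ be its total. Draw $N\sim\mathrm{Bin}(n,\sum_ib_i)$. Add $(N-N_0)_+$ records with cell probabilities proportional to $b_i$, and $n-N$ records with cell probabilities proportional to $p_i-b_i$.

The result is within $P(N<N_0)=o(1)$ of $M_d(n,\mathbf p)$ in total variation. This kernel commutes with the addition of a zero-sum vector. Hence

$$\sup_{\mathbf p\in\mathcal P}\mathrm{TV}(\mathbf x+\mathbf z^0,\mathbf x)\le\mathrm{TV}(\mathbf x^0+\mathbf z^0,\mathbf x^0)+o(1).$$

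The factor $1-\Lambda^{-1/3}$ does not affect (1) or (A3), so we now write $\lambda_i$ for the Poisson means.

*Step 3: restoring the total has no effect.* Fix $\pi\neq\perp$ and condition on $\mathbf z$. Let $r=|\sum_iz_i|/d=O_p(h^{-1}d^{-1/2})$. Up to sign, the correction places $rd$ units in uniformly random cells. Couple it with a correction that places a Poisson number of units with mean $rd$. The two differ by a uniform allocation $\boldsymbol\rho$ of $k=O_p(d^{1/4}h^{-1/2})$ units.

Shifting a Poisson law with mean $\lambda$ by one moves it by at most $\lambda^{-1/2}$ in Hellinger distance. Conditionally on both corrections, the squared distance between the two corrected tables is thus at most $\sum_i\rho_i^2/\lambda_i$. By (A1), its mean given $k$ is at most

$$(k/d+k^2/d^2)\kappa\sqrt{2d}=O_p(c_nd^{-1/4}).$$

The Poisson correction has independent entries with mean $r$. Lemma 2(ii), with $\sigma=3(1+r)$, bounds its squared Hellinger effect on $\mathbf x^0$ by

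$$C\{r^2\kappa\sqrt{2d}+(r+r^2)^2\kappa^2\}+o_p(1)=O_p(c_nd^{-1/2}+c_n^2d^{-1})+o_p(1).$$

Averaging over $\mathbf z$ and $\pi$ gives $\mathrm{TV}(\mathbf x^0+\mathbf z^0,\mathbf x^0+\mathbf z)\to0$.

*Step 4: the likelihood ratio.* Put $\zeta_i=(x_i^0-\lambda_i)/\sqrt{\lambda_i}$ and $g_i=s_n^2(\zeta_i^2-1)/(2\lambda_i)$. By Lemma 2(i) and (A3), the law of $\mathbf x^0+\mathbf z$ given $\pi$ is within $o(1)$ of the law with density $L_n=\prod_i(1+g_i)$ relative to $\mathbf x^0$. Let

$$\tau_n=\kappa s_n^2,\qquad N_n=\frac1{2\kappa}\sum_i\frac{\zeta_i^2-1}{\lambda_i}.$$

The statistic $N_n$ does not depend on $\pi$, and $N_n\Rightarrow N(0,1)$ by Lyapunov's theorem and (A1). Also $\sum g_i=\tau_nN_n$, $\sum g_i^2=\tau_n^2+o_p(1)$ and $\sum|g_i|^3=o_p(1)$. Therefore

$$\log L_n=\tau_nN_n-\tau_n^2/2+o_p(1).$$

For $\pi=\perp$, set $L_n=0$ and $\tau_n=\infty$. The functions $u\mapsto e^{\tau u-\tau^2/2}$, $\tau\ge0$, are uniformly bounded and equicontinuous on compact sets. Writing $\mathrm E_\pi$ for the average over $\pi$, dominated convergence gives

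$$\mathrm{TV}(\mathbf x^0+\mathbf z,\mathbf x^0)\le\mathrm E(1-\mathrm E_\pi L_n)_++o(1)\le\int\big(1-\mathrm E_\pi e^{\tau_nu-\tau_n^2/2}\big)_+\varphi(u)\,du+o(1).$$

The inner average is nondecreasing in $u$, so the integral equals $\sup_t\{\Phi(t)-\mathrm E_\pi\Phi(t-\tau_n)\}$. By (A3), its upper limit is at most $D_c(\pi)$. □

Geometric and rounded normal noise already satisfy the exponential moment bound, so Lemma 1 is not needed for them.

### A.0.3 | Proof of Theorem 1: lower bound

Let $\mathcal M_n$ be any private releases, and let $\mathbf y=K_n\mathcal M_n(\mathbf x)$, where $K_n$ attains $\delta(\mathcal M_n)$ up to $o(1)$. Pass to a subsequence on which $\delta(\mathcal M_n)$ tends to its lower limit $\delta_\infty$. We find a private scheme with $\delta_\infty\ge D_c(\pi)$.

Cell $d$ will hold the spare probability. In this subsection, sums run over $i<d$, and $\kappa$, $w_i$ and $c_n$ are recomputed without cell $d$. By (A1), the limit $c$ is unchanged.

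*Step 1: a prior.* Let $\theta=\lambda_{\min}^{-1/2}$. Put $\bar\lambda_i=(1+\theta^{1/4})\lambda_i$ for $i<d$ and $\bar\lambda_d=n-\sum_i\bar\lambda_i$. By (1), $\bar\lambda_d\ge(1+\theta^{1/4})\lambda_d$ for large $n$. Draw $\mathbf p$ from the Dirichlet distribution with parameters $\theta\bar\lambda_1,\ldots,\theta\bar\lambda_d$.

By gamma and binomial Chernoff bounds, $np_i$ and $x_i$ both lie within a factor $1\pm\theta^{1/4}/2$ of $\bar\lambda_i$, except with probability $C\exp(-\lambda_i^{1/4}/C)$. These probabilities sum to $o(1)$, because $\lambda_{\min}\to\infty$ and $\sum\lambda_i^{-2}$ is bounded. Hence $P(\mathbf p\in\mathcal P)\to1$, and

$$\mathrm{TV}\big((\mathbf p,\mathbf x),(\mathbf p,\mathbf y)\big)\le\delta_\infty+o(1).\tag{A4}$$

Given $(\mathbf x,\mathbf y)$, the vector $\mathbf p$ is Dirichlet with parameters $a_i=x_i+\theta\bar\lambda_i$, whose total over all $d$ cells is $A=n(1+\theta)$. The same bounds give $\max_{i<d}|a_i/\lambda_i-1|=o_p(1)$.

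*Step 2: the errors define a private scheme.* As in the finite de Finetti theorem (Diaconis & Freedman, 1980), we sample from an empirical distribution. Put $W_i=h(y_i-x_i)$, and let $\pi_n$ be the random law that gives mass $w_i$ to $W_i$. Let $m_n=\sum w_iW_i$ and $B_n=\sum w_iW_i^2$. Draw $I$ and $J$ independently with probabilities $w_i$.

Regard $\pi_n$ as a law on the compact space $[-\infty,\infty]$. Along a further subsequence,

$$(\pi_n,W_I,W_J,m_n,B_n)\Rightarrow(\pi_\infty,V_1,V_2,m,B),$$

where infinite values are allowed. Given $\pi_\infty$, the variables $V_1,V_2$ are independent with law $\pi_\infty$. On $\{B<\infty\}$, Fatou's lemma and uniform integrability show that $\pi_\infty$ is a law on $\Gamma$ with mean $m$ and second moment at most $B$. Set $\pi=\pi_\infty$ if this law has mean zero and finite variance, and $\pi=\perp$ otherwise.

To show that $\pi$ is private, fix $t>0$, with $t=1$ under fixed privacy. Let $l=\lfloor t/h\rfloor$ and $\mathbf x^+=\mathbf x+l(\mathbf e_I-\mathbf e_J)$.

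If $\tilde{\mathbf x}\sim M_d(n-1,\mathbf p)$, then $\tilde{\mathbf x}+\mathbf e_i$ has density $x_i/(np_i)$ relative to $M_d(n,\mathbf p)$. For $\mathbf p\in\mathcal P$, it is therefore within $\lambda_i^{-1/2}/2$ of $\mathbf x$ in total variation. Applying this to $i$ and $j$ gives $\mathrm{TV}(\mathbf x+\mathbf e_i-\mathbf e_j,\mathbf x)\le\lambda_{\min}^{-1/2}$. Consequently,

$$\mathrm{TV}\big((I,J,\mathbf x^+),(I,J,\mathbf x)\big)\le l\lambda_{\min}^{-1/2}+o(1)\to0.\tag{A5}$$

Let $\mathbf y^+$ be the output on input $\mathbf x^+$. On the event $\mathbf x^+\notin\mathcal T_n$, whose probability vanishes, set $\mathbf y^+=\mathbf y$. Compute the triple $(\pi_n,W_I,W_J)$ once from $\mathbf y-\mathbf x$ and once from $\mathbf y^+-\mathbf x$. By (P1) and (P2), the two laws satisfy $\approx_f$ or $\approx_{G_t}$, according to the regime.

By (A5), the triple computed from $\mathbf y^+-\mathbf x^+$ converges to $(\pi_\infty,V_1,V_2)$. Passing from $\mathbf y^+-\mathbf x^+$ to $\mathbf y^+-\mathbf x$ moves mass at most $2\max_iw_i\to0$ in $\pi_n$. When $I\ne J$, it changes $(W_I,W_J)$ by $(lh,-lh)\to(t,-t)$. The second triple therefore converges to $(\pi_\infty,V_1+t,V_2-t)$. By (P3) and (P1), $\pi$ is private.

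*Step 3: detecting the errors.* Define

$$R_i(\mathbf y)=Ap_i-y_i-\theta\bar\lambda_i,\qquad U(\mathbf y)=\kappa\sum_iw_i\{R_i(\mathbf y)^2-Ap_i\},\qquad L(\mathbf y)=h\sum_iw_iR_i(\mathbf y).$$

These are functions of $\mathbf p$ and one table. Given $(\mathbf x,\mathbf y)$, the vector $(R_i(\mathbf x))$ has mean zero and covariance at most $\mathrm{diag}(a_i)$. By (A1), the conditional variance of $L(\mathbf x)$ is $O_p(1/(h^2\lambda_{\min}))$, and that of $\kappa\sum w_i(y_i-x_i)R_i(\mathbf x)$ is $B_nO_p(1/(h^2\lambda_{\min}))$. Since $R_i(\mathbf y)=R_i(\mathbf x)-(y_i-x_i)$, we obtain

$$L(\mathbf x)=o_p(1),\qquad L(\mathbf y)=-m_n+o_p(1),\qquad U(\mathbf y)=U(\mathbf x)+c_nB_n+o_p(1)\sqrt{B_n}.\tag{A6}$$

We next show that $U(\mathbf x)$ is asymptotically standard normal given $(\mathbf x,\mathbf y)$. Write $p_i=\gamma_i/\gamma$, where $\gamma_1,\ldots,\gamma_d$ are independent gamma variables with shapes $a_i$ and total $\gamma$. Then $R_i(\mathbf x)=\gamma_i-a_i+\xi\gamma_i$, where $\xi=A/\gamma-1=O_p(n^{-1/2})$. Using $Ap_i=a_i+R_i(\mathbf x)$,

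$$U(\mathbf x)=\kappa\sum_iw_i\{(\gamma_i-a_i)^2-a_i\}+\kappa\sum_iw_i\{2\xi a_i(\gamma_i-a_i)+2\xi(\gamma_i-a_i)^2+\xi^2\gamma_i^2\}-c_nhL(\mathbf x).$$

By (A1) and $\sum\lambda_i\le n$, the three parts of the second sum are $O_p(\max_iw_i^{1/2})$, $O_p(\sqrt{d/n})$ and $O_p(\max_iw_i^{1/2})$. All vanish, since $d/n\le1/\lambda_{\min}$. The first sum has conditionally independent centred terms, with total variance $\sum w_i(a_i^2+3a_i)/\lambda_i^2=1+o_p(1)$. Their fourth moments sum to $O_p(\sum w_i^2)=o_p(1)$. Lyapunov's theorem proves the claim.

Thus $U(\mathbf x)$ converges, jointly with the variables of Step 2, to a standard normal $Z$ that is independent of $(\pi_\infty,m,B)$. Apply (A4) to the event $\{U\le t,\ |L|\le\rho\}$, for $t\in\mathbb R$ and $\rho>0$. By (A6) and the portmanteau theorem,

$$\delta_\infty\ge\Phi(t)-P(Z+cB\le t,\ |m|\le\rho).$$

Let $\rho\downarrow0$. On $\{B<\infty,\ m=0\}$ we have $v(\pi)\le B$. Hence $\delta_\infty\ge\Phi(t)-\mathrm E\Phi(t-cv(\pi))$ for every $t$. □

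### A.0.4 | Proof of Theorem 2

Let $\pi$ be private under $\epsilon$-DP. Almost surely on $\{\pi\ne\perp\}$,

$$\pi(k-1)\pi(l+1)\le e^\epsilon\pi(k)\pi(l)\quad\text{for all }k,l.$$

So $\pi$ has full support. Define $a,b>0$ by $e^a=\sup_k\pi(k-1)/\pi(k)$ and $e^b=\sup_l\pi(l+1)/\pi(l)$. Then $a+b\le\epsilon$, and (A2) holds with $\psi$ replaced by

$$\psi_0(u)=\min\{e^bu,\ 1-e^{-a}(1-u)\}.$$

The construction in Lemma 1, applied to $\psi_0$, gives a law with variance at most $v(\pi)$ and with $\tilde F(k+1)=\psi_0(\tilde F(k))$ for all $k$.

Let $F_0$ be the distribution function with masses proportional to $e^{-ak}$ for $k\ge0$ and to $e^{bk}$ for $k\le0$. It satisfies the same recursion, and the only kink of $\psi_0$ is at $F_0(-1)$. Thus $\psi_0$ maps each interval $[F_0(k-1),F_0(k)]$ affinely onto the next. It follows that $\tilde F$ is a mixture of two consecutive translates of $F_0$, so its variance is at least that of $F_0$.

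The law $F_0$ is that of a difference of independent geometric variables. Its variance is $g(a)+g(b)$, where $g(a)=1/\{4\sinh^2(a/2)\}$ is convex and decreasing. Therefore $v(\pi)\ge2g(\epsilon/2)$ almost surely, and $D_c(\pi)\ge2\Phi(c\,g(\epsilon/2))-1$.

Geometric noise is a private scheme that attains equality. Theorem 1 and Appendix A.0.2 complete the proof. □

### A.0.5 | Proof of Theorem 3

Throughout, $Z$ is standard normal. We first give a criterion for privacy.

> **Lemma 3.** Let $\pi$ have a fixed positive, symmetric, absolutely continuous density $q$ with probability $\omega$, and let $\pi=\perp$ otherwise. Assume that $q$ has finite variance and that $q'$ is integrable. Put $S=s(V_1)-s(V_2)$, where $s=-q'/q$ and $V_1,V_2$ are independent with density $q$. If
> $$\omega\,\mathrm E(S-z)_+\le\mathrm E(Z-z)_+\quad\text{for all }z\ge0,\tag{A7}$$
> then $\pi$ is private in the high-privacy regime.

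*Proof.* The score $\bar S$ of the family $Q_t$ has the same law for every $t$. It is distributed as $S$ with probability $\omega$ and equals zero otherwise. By symmetry, (A7) gives $\mathrm E(\pm\bar S-z)_+\le\mathrm E(Z-z)_+$ for all real $z$.

Let a nontrivial test $\phi$ have rejection probability $\beta(t)\in(0,1)$ under $Q_t$. With $z=\Phi^{-1}(1-\beta(t))$,

$$|\beta'(t)|=|\mathrm E\phi\bar S|\le\mathrm E(Z-z)_++z\beta(t)=\varphi(z).$$

Thus $\Phi^{-1}(\beta(t))$ is $1$-Lipschitz, which gives $Q_0\approx_{G_t}Q_t$. □

*Proof of (i).* The scheme $\pi=N(0,2)$ is private, so Appendix A.0.2 gives the upper bound.

For the lower bound, apply Appendix A.0.3 to $\mathcal M_n(\mathbf x)=\mathbf u$, and include $S_n=h(z_I-z_J)/2$ in the joint limit of Step 2. The weighted empirical law of the $hz_i$ tends in probability to $N(0,2)$. The limit $S$ of $S_n$ is therefore standard normal and independent of $\pi$.

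When $I\neq J$, the likelihood ratio of $\mathbf u$ for input $\mathbf x^+$ against input $\mathbf x$ is $\exp\{lhS_n-(lh)^2/2\}$. By Le Cam's third lemma, $Q_t$ is the law of $(\pi,V_1,V_2)$ reweighted by $e^{tS-t^2/2}$. For the event $E=\{v(\pi)\le v_0\}$, the Cauchy–Schwarz inequality gives

$$2tP(E)=\mathrm E\big[1_E(V_1-V_2)(e^{tS-t^2/2}-1)\big]\le P(E)\{2v_0(e^{t^2}-1)\}^{1/2}.$$

Letting $t\downarrow0$ shows that $P(E)=0$ when $v_0<2$. Hence $v(\pi)\ge2$ almost surely, and $D_c(\pi)\ge2\Phi(c)-1$. □

*Proof of (ii) for $c\le c_*$.* We begin with a Cramér–Rao argument, as used for additive noise by Dong et al. (2021). Let $\pi$ be private and put $\omega=1/(v(\pi)+\rho)$, where $\rho>0$. Consider the statistic $\omega(V_1-V_2)$, set to zero when $\pi=\perp$. Its mean under $Q_t$ is $2t\mathrm E\omega$, and its variance under $Q_0$ is at most $2\mathrm E\omega$. By (P4),

$$(2t\mathrm E\omega)^2\le2(e^{t^2}-1)\mathrm E\omega.$$

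Letting $t\downarrow0$ and then $\rho\downarrow0$ shows that $Y=2/v(\pi)$ satisfies $\mathrm EY\le1$.

Let $k(y)=\Phi(c-2c/y)$, with $k(0)=0$. As a function of $\tau=1/y$,

$$\log k'(y)=2\log\tau-c^2(1-2\tau)^2/2+\text{constant}.$$

This is concave in $\tau$, with derivative $2-2c^2>0$ at $\tau=1$. So $k$ is convex on $[0,y_0]$ and concave on $[y_0,\infty)$, for some $y_0<1$.

The tangent to $k$ at $1$ therefore lies above $k$ on $[y_0,\infty)$. Its value at $0$ is $\Phi(-c)-2c\varphi(c)$, which is nonnegative for $c\le c_*$ because $\Phi(-c)/\varphi(c)$ is decreasing. By convexity, the tangent also lies above $k$ on $[0,y_0]$. Hence $\mathrm Ek(Y)\le k(1)=\Phi(-c)$.

Taking $t=c$ in the definition of $D_c$ gives $D_c(\pi)\ge2\Phi(c)-1$. The scheme $N(0,2)$ attains equality. □

*Proof of (ii) for $c>c_*$.* Choose $\rho>0$ so small that

$$\Phi(-c)<2c(1-5\rho)\varphi(c).\tag{A8}$$

We perturb the score of the normal law. Let $X_1,X_2$ be independent standard normal variables and take $Z=(X_1+X_2)/\sqrt2$. For a bounded odd function $u$, put

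$$B=\frac{u(X_1)+u(X_2)}{\sqrt2},\qquad\bar u(z)=\mathrm E(B\mid Z=z)=\sqrt2\int u\Big(\frac{z+y}{\sqrt2}\Big)\varphi(y)\,dy.$$

We claim that there is a smooth, bounded, odd $u$ with

$$\bar u(z)\le\frac{\Phi(-z)}{\varphi(z)}+\frac\rho2\quad(z\ge0),\qquad\mathrm E[X_1u(X_1)]=\mathrm E[Z\bar u(Z)]\ge\frac12-\frac{3\rho}2.\tag{A9}$$

Indeed, $2\int_0^\infty z\Phi(-z)\,dz=1/2$. So there is a continuous, compactly supported, odd function $g$ with $0\le g(z)\le\Phi(-z)/\varphi(z)$ for $z\ge0$ and $\mathrm E[Zg(Z)]\ge1/2-\rho$. Approximate $g$ uniformly within $\rho/2$ by an odd Schwartz function with compactly supported Fourier transform. Such a function is the convolution of $\varphi$ with another function of the same kind. It therefore has the form $\bar u$, which proves the claim.

Put $r(x)=-\rho+\varphi(x)^{-1}\int_x^\infty u\varphi$. This function is bounded and even, and $\mathrm Er(X_1)=-\rho+\mathrm E[X_1u(X_1)]$. For small $\xi>0$, let $q$ be the density of

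$$V=\sqrt2\int_0^{X_1}\frac{dx}{1+\xi r(x)}.$$

At the point corresponding to $X_1=x$, the density equals $\varphi(x)\{1+\xi r(x)\}/\sqrt2$. Differentiation shows that the score $-q'/q$ there is $\{(1-\rho\xi)x+\xi u(x)\}/\sqrt2$. By Stein's identity and (A9),

$$\mathrm{Var}(V)=2\{1-2\xi\,\mathrm Er(X_1)\}+O(\xi^2)\le2\{1-(1-5\rho)\xi\}+O(\xi^2).\tag{A10}$$

Let $\pi=q$ with probability $1-\xi$, and $\pi=\perp$ otherwise. Since $u$ is odd, the variable $S$ of Lemma 3 is distributed as $(1-\rho\xi)Z+\xi B$. We verify (A7) on two ranges, separated by $z_0=\|B\|_\infty/\rho$.

If $Z\le z_0$ then $S\le z_0$, and if $Z>z_0$ then $S\le Z$. Hence (A7) holds for $z\ge z_0$.

Uniformly for $0\le z\le z_0$,

$$(1-\xi)\mathrm E(S-z)_+-\mathrm E(Z-z)_+=\xi\Big\{\int_z^\infty\bar u\varphi-\rho\varphi(z)-\mathrm E(Z-z)_+\Big\}+o(\xi).$$

We have $\mathrm E(Z-z)_+=\int_z^\infty\Phi(-y)\,dy$ and $\Phi(-z)\le\frac43\varphi(z)$. By (A9), the expression in braces is at most $-\rho\varphi(z)/3$. So (A7) also holds on $[0,z_0]$ for small $\xi$, and $\pi$ is private.

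The function $\Phi(t)-\Phi(t-2c)$ has its unique maximum at $t=c$ and vanishes at infinity. By (A10),

$$D_c(\pi)\le2\Phi(c)-1+\xi\{\Phi(-c)-2c(1-5\rho)\varphi(c)\}+o(\xi).$$

By (A8), this is less than $2\Phi(c)-1$ for small $\xi$. □

*Proof of (iii).* Let $a=2c^{1/3}$. With probability $\Phi(-a)$, use the Laplace density proportional to $e^{-a|v|/2}$, and otherwise withhold the table. Then $|S|\le a$ and $\Phi(-a)(a-z)_+\le\mathrm E(Z-z)_+$, so the scheme is private by Lemma 3. The noise variance is $8/a^2=a/c$. Hence

$$1-D^*(c)\ge\inf_t\{\Phi(-t)+\Phi(-a)\Phi(t-a)\}\ge\tfrac12\Phi(-2c^{1/3}).$$

Conversely, let $\pi$ be private and put $\omega=P(v(\pi)\le v_0)$. Consider the event that $v(\pi)\le v_0$ and the first noise coordinate lies in $[-2\sqrt{v_0},2\sqrt{v_0}]$. By Chebyshev's inequality, it has probability at least $3\omega/4$ under $Q_0$ and at most $\omega/4$ under $Q_t$ with $t=4\sqrt{v_0}$. If $\omega>0$, privacy gives

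$$\Phi^{-1}(3\omega/4)-\Phi^{-1}(\omega/4)\le4\sqrt{v_0}.$$

Since $\varphi(\Phi^{-1}(y))\le Cy\sqrt{\log(e/y)}$, it follows that $\omega\le C\exp\{-1/(Cv_0)\}$. Take $v_0=c^{-2/3}$, and use the threshold $c^{1/3}/2$ in the definition of $D_c$. Then

$$1-D_c(\pi)\le2\Phi(-c^{1/3}/2)+C\exp(-c^{2/3}/C).\qquad\square$$

### A.0.6 | Proof of Corollary 1

Suppose that $c_n\to0$, and use rounded normal noise in Appendix A.0.2. Step 2 is unchanged, and the bounds in Step 3 vanish for any $d$. In place of Step 4, Lemma 2(ii) gives $H^2(\mathbf x^0+\mathbf z,\mathbf x^0)=O(c_n^2)$. Thus $\delta_n^*\to0$.

Suppose that $c_n\to\infty$, and fix $c>0$. Each cell contributes $o(1)$ to $c_n^2$. We can therefore merge some cells into one, adding their bounds $b_i$, so that the index of the merged table tends to $c$. A private release for the original table gives one for the merged table with no larger distance: split the records of the merged cell at random in proportion to the $b_i$, and then apply the release. Hence $\liminf\delta_n^*\ge D^*(c)$ for every $c$, and Theorem 3(iii) gives $\delta_n^*\to1$.

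Finally, $D^*$ is nondecreasing, and Theorem 3(ii) shows that $0<D^*(c)<1$ for $0<c<\infty$. Applying Theorem 1 and the two cases above along subsequences proves both converse statements. □
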